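# Stationary conjugate priors for reversible sequences with unbounded memory

Claude

*Autonomous unpublished manuscript*

**Summary.** The random walk with amnesia is a model for reversible sequences in which the length of memory changes over time. Its conjugate prior, defined by a reinforced random walk, has been available only for a finite alphabet and a fixed maximum length of memory. We remove both restrictions. Reinforcement can then destroy the stationary distribution, and we determine when it does. If the initial weight $c_k$ given to memories of length $k$ is non-increasing and summable, the prior concentrates on walks with a stationary distribution if and only if $\sum_k (c_{k+1}/c_k)^3<\infty$. For binary sequences the exponent is 6. The geometric weights proposed in earlier work fail this test, and under a maximum length $n$ they place nearly all stationary mass within $O(\log n)$ of the maximum. Factorial weights pass it, and give consistent predictions for every stationary reversible sequence on a finite alphabet.

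*Keywords:* Bayesian nonparametrics, positive recurrence, reinforced random walk, reversibility, unbounded memory.

## 1. Introduction

A reversible Markov chain observed through a partition of its state space remains reversible, but it usually has no finite order. Discretized molecular dynamics trajectories are a standard example. A prior for such data should respect reversibility without requiring a bound on the memory. Its draws should also have stationary distributions, since equilibrium frequencies and transition rates are the quantities to be estimated.

Diaconis and Rolles (2006) obtained a conjugate prior for reversible Markov chains from the edge-reinforced random walk, and Bacallado (2011) extended it to chains of higher and variable order. Bacallado, Pande, Favaro and Trippa (2016), henceforth BPFT, introduced the *random walk with amnesia*, in which a walker either appends a letter to its memory or forgets the oldest one. Their main result, Proposition 5, represents a reinforced version of this process as a mixture of reversible walks with amnesia. Bacallado, Sabot and Tarrès (2021) placed these constructions in the class of $*$-edge-reinforced random walks and found the mixing density on every finite graph. Sabot and Tarrès (2021) developed a continuous-time counterpart. All these results concern finite state spaces, where a stationary distribution always exists.

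Infinite state spaces have been studied for first-order chains. Merkl and Rolles (2007) proved a mixture representation on infinite undirected graphs, and Bacallado, Favaro and Trippa (2013) constructed a nonparametric prior. On undirected graphs of bounded degree, small initial weights make the reinforced walk positive recurrent (Angel et al., 2014; Sabot and Tarrès, 2015). Without reversibility, unbounded memory is accommodated by the sequence memoizer (Wood et al., 2009), and Cénac et al. (2020) studied stationary laws for a fixed infinite context tree.

We extend Proposition 5 of BPFT to unbounded memory and countable alphabets. For arbitrary summable initial weights, we give a condition on cycles under which the prior concentrates on reversible walks with a stationary distribution (Proposition 1). Our main contribution is a necessary and sufficient condition for weights built from a base process and a distribution of lengths (Proposition 2). In contrast with the undirected case, small weights are not enough, and neither is exponential decay at any rate. Sections 4 and 5 give consequences for the length of memory and for prediction.

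Two ideas in the proofs come from random walks in Dirichlet environments. These are time reversal for balanced weights (Sabot, 2011; Sabot and Tournier, 2011) and the trapping effect of finite sets with small exit weight (Tournier, 2009).

## 2. Reversible dynamics with unbounded memory

### 2.1. The random walk on words

Let $\mathcal X$ be a finite or countable alphabet with at least two letters. We write $|u|$ for the length of a word $u$, $u^*$ for its reversal and $\varnothing$ for the empty word. A *palindrome* is a word with $u=u^*$.

A *move* $e=(e^-,e^+)$ either appends a letter, $e=(u,ux)$, or forgets one, $e=(xu,u)$. Its mirror image $e^*=((e^+)^*,(e^-)^*)$ is a move of the other kind. The mirror image of a path $\gamma=(y_0,\dots,y_t)$ is $\gamma^*=(y_t^*,\dots,y_0^*)$. For a function $f$ on moves, set
$$f(u)=\sum_{e:\,e^-=u}f(e),\qquad \|f\|=\sum_e|f(e)|.$$
We call $f$ *balanced* if, for every $u$, $f(u)$ is finite and equals $\sum_{e:\,e^+=u}f(e)$.

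**Definition 1** *A reversible weight is a balanced function $w\ge0$ with $w(e)=w(e^*)$ for all $e$, whose support is a strongly connected graph. The reversible random walk with amnesia with parameter $w$ is the Markov chain on this graph with transition probabilities $p_w(e)=w(e)/w(e^-)$.*

When $\mathcal X$ is finite and all words in the support are shorter than $n$, this is the model of BPFT without its deterministic intermediate steps; see Section 1.3 of Bacallado, Sabot and Tarrès (2021).

The function $w(u)=w(u^*)$ is an invariant measure. If $\|w\|<\infty$, the walk is positive recurrent with stationary distribution $w(u)/\|w\|$. If the walk is recurrent and $\|w\|=\infty$, it is null recurrent and has no stationary distribution. We write $p_w(\gamma)$ for the product of the transition probabilities along $\gamma$. Closed paths satisfy $p_w(\gamma)=p_w(\gamma^*)$.

### 2.2. The observable sequence

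The data $Z_1,Z_2,\dots$ are the letters appended by the walker. Suppose that $\|w\|<\infty$ and that the walk starts at $\varnothing$. Its excursions from $\varnothing$ divide the data into independent, identically distributed blocks of finite mean length. An excursion forgets its letters in the order in which it appended them, so its mirror image writes the reversed block. The law of a block is therefore invariant under reversal. It follows that the limiting frequencies of words in the data exist and define a stationary reversible process. We thus seek priors under which $\|w\|<\infty$.

## 3. A conjugate prior for walks with unbounded memory

We keep the reinforcement rule of BPFT.

**Definition 2** *Let $\alpha$ be a reversible weight with $\|\alpha\|<\infty$, and let $o$ be a palindrome with $\alpha(o)>0$. The process $(Y_t)_{t\ge0}$ starts at $o$. Let $N_t(e)$ be the number of times it has made the move $e$ by time $t$, and put*
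$$\alpha_t(e)=\alpha(e)+N_t(e)+N_t(e^*).\tag{1}$$
*Given the past, the process leaves $Y_t$ by the move $e$ with probability $\alpha_t(e)/\alpha_t(Y_t)$.*

A *cycle* is a closed path with no repeated word apart from its endpoints, considered up to the choice of starting point. We call a cycle *chiral* if it has no word in common with its mirror image. In particular, a chiral cycle contains no palindrome.

**Proposition 1** *There is a unique distribution $\mu$ on reversible weights $w$ with $w(o)=1$ and with a recurrent walk such that, for every path $\gamma$ from $o$,*
$$\mathrm{pr}\{(Y_0,\dots,Y_t)=\gamma\}=\int p_w(\gamma)\,d\mu(w).\tag{2}$$
*Almost surely, $w$ has the same support as $\alpha$. Moreover, $\mu(\|w\|<\infty)=1$ if*
$$\sum_{\sigma}p_\alpha(\sigma)<\infty,\tag{3}$$
*where the sum is over the chiral cycles in the support of $\alpha$.*

The proofs of all propositions are in the Supplementary Materials below. Condition (3) is automatic when $\alpha$ has finite support, and we then recover Proposition 5 of BPFT.

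Conjugacy is retained. Given an observed path, the predictive law is that of the reinforced process continued with the weights (1). Path probabilities also keep their closed form. With $(a)_s=\Gamma(a+s)/\Gamma(a)$, define for a finitely supported function $f$ on moves
$$\Phi_\alpha(f)=\frac{\prod_{\{e,e^*\}}\big(\alpha(e)\big)_{f(e)+f(e^*)}}{\prod_{\{u,u^*\}:\,u\ne u^*}\big(\alpha(u)\big)_{f(u)+f(u^*)}\ \prod_{u=u^*}2^{f(u)}\Big(\frac{\alpha(u)+\mathbf 1(u\ne o)}{2}\Big)_{f(u)}}.\tag{4}$$
We identify a path with the function that counts its moves. The probability in (2) is then $\Phi_\alpha(\gamma)$.

We now specify $\alpha$ through a prior guess for the letters and a prior guess for the length of memory. Let $H(u)$ be the probability that a stationary reversible sequence begins with $u$, so that $H(u)=H(u^*)$. Assume that, for some positive probability vector $\nu$ on $\mathcal X$ and some $\delta\in(0,1]$,
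$$\delta\,\nu(x)\le H(ux)/H(u)\le \nu(x)/\delta\quad\text{for all }u,x.\tag{5}$$
Examples are independent letters with law $\nu$, and reversible Markov chains on a finite alphabet with positive transition probabilities. Given positive numbers $c_1,c_2,\dots$, take $o=\varnothing$ and
$$\alpha(e)=c_{|v|}H(v),\qquad\text{where $v$ is the longer endpoint of }e.\tag{6}$$
This is a reversible weight. It has $\alpha(u)=(c_{|u|}+c_{|u|+1})H(u)$, with $c_0=0$, and $\|\alpha\|=2\sum_kc_k$. The ratio
$$\rho_k=c_{k+1}/c_k$$
gives the initial odds of appending against forgetting at length $k$. Finally, let
$$\ell=3\ \text{ if }|\mathcal X|\ge3,\qquad \ell=6\ \text{ if }|\mathcal X|=2 .$$

**Proposition 2** *Let $\alpha$ be given by (6), with $\sum_kc_k<\infty$.*

*(a) If $\sum_k\rho_k^{\ell}<\infty$, then $\mu(\|w\|<\infty)=1$. Thus $(Y_t)$ is a mixture of positive recurrent reversible random walks with amnesia.*

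*(b) If $\sum_k\rho_k^{\ell}=\infty$ and $\sup_k\rho_k<\infty$, then $\mu(\|w\|<\infty)=0$. Thus almost every walk in the mixture is null recurrent.*

*(c) The assumption $\sup_k\rho_k<\infty$ cannot be omitted from (b), for any finite alphabet and any $H$.*

For example, the weights $c_k=c/(k!)^s$ with $s>0$ give a stationary distribution exactly when $s>1/3$, or $s>1/6$ for binary sequences.

The following informal picture explains the exponents. Where the initial weights are small, the walker nearly always follows reinforced moves. When it reaches a palindrome, the mirror image of its incoming path has just been reinforced and leads it back. A chiral cycle offers no such exit, so a walker that goes round it once tends to stay for a very long time. The shortest periods of sequences that differ from every shift of their reversal are 3 and 6, attained by $012012\cdots$ and $001011001011\cdots$. One turn of the corresponding cycle at length $k$ has probability of order $\rho_k^\ell$.

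## 4. The length of memory under geometric weights

The prior in equation (12) of BPFT corresponds to a finite alphabet, $H(u)=|\mathcal X|^{-|u|}$, and
$$c_k=cb^{-k}\ \ (k<n),\qquad c_k=0\ \ (k\ge n).$$
Denote it by $\mu_n$. Large values of $b$ are meant to favour short memories. By Proposition 2(b), removing the bound $n$ gives null recurrent walks for every $b>1$ and $c>0$. The effect is also present for large finite $n$.

**Proposition 3** *Let $c>0$ and $b>1/|\mathcal X|$. There is a constant $K$ such that, as $n\to\infty$,*
$$\frac1{\|w\|}\sum_{|u|\le n-K\log n}w(u)\longrightarrow0\quad\text{in $\mu_n$-probability.}$$

For $b>1$ the stationary length of memory under the initial weights is tight as $n$ grows. Under a draw from the prior it is close to $n$. The statement is asymptotic, and does not bear on the value $n=6$ used in the molecular dynamics analysis of BPFT.

## 5. Prediction

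Let $|\mathcal X|=q<\infty$, and let $Q$ be the law of the observable sequence under the prior (6) with $\sum_kc_k<\infty$. Suppose that the data come from a stationary reversible law $P$. Let $h_r$ be the conditional entropy of a letter given the previous $r$ letters under $P$, and let $h=\lim_rh_r$.

**Proposition 4** *There is a constant $C$, depending only on the prior, such that for every such $P$ and all $m>r\ge1$,*
$$\frac1m\sum_{z\in\mathcal X^m}P(z)\log\frac{P(z)}{Q(z)}\le h_r-h+\frac{Cq^r}{m}\Big(\log m+r+\max_{1\le k\le r+1}|\log c_k|\Big).$$

The left side is the Kullback–Leibler risk of the Bayesian predictions, averaged over the first $m$ steps, when the lengths of memory are not observed. Letting $m$ and then $r$ diverge shows that it tends to zero for every $P$. For a chain of finite but unknown order it is $O(m^{-1}\log m)$. Bounds of this form are classical for Dirichlet mixtures (Krichevsky and Trofimov, 1981; Ryabko, 1984), and we use the same counting method. With $c_k=c/k!$, the bound holds for a single conjugate prior whose draws are all reversible and positive recurrent.

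## Supplementary Materials

### S1. Path probabilities

All words and moves below belong to the support of $\alpha$. We write $P^\alpha_y$ for the law of the reinforced process started at an arbitrary word $y$. Put
$$d_t(u)=\alpha(u)+N_t(u)+N_t(u^*)+\mathbf 1(u=u^*\ne o).$$
Expanding (4) one move at a time gives, for any path $\gamma=(y_0,\dots,y_t)$,
$$\Phi_\alpha(\gamma)=\prod_{i<t}\frac{\alpha_i(y_i,y_{i+1})}{d_i(y_i)},\tag{7}$$
where the counts are taken along $\gamma$. The difference $\alpha_i(u)-\alpha(u)$ is the number of departures from $u$ plus the number of arrivals at $u^*$. Hence
$$d_i(u)-\alpha_i(u)=\mathbf 1(u=u^*\ne o)+\mathbf 1(y_0=u^*)-\mathbf 1(y_i=u^*).\tag{8}$$

**Lemma 1** *(i) For every path $\gamma$ from $o$, $P_o^\alpha(\gamma)=\Phi_\alpha(\gamma)$.*

*(ii) Let $S$ be a set of words, closed under reversal, with $o\notin S$. Let $\alpha(\partial S)$ be the total weight of the moves leaving $S$. Then*
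$$P_o^\alpha(Y\text{ enters $S$ before returning to }o)\le\alpha(\partial S)/\alpha(o).$$

*(iii) For $u\ne o$, let $\mathcal L_u$ be the set of paths from $u$ that end at their first return to $u$, avoid $o$ and contain $u^*$. Then $\sum_{\gamma\in\mathcal L_u}\Phi_\alpha(\gamma)\le\alpha(u)$.*

*Proof.* (i) If $y_0=o$, then (8) gives $d_i(y_i)=\alpha_i(y_i)$. Now use (7).

(ii) Let $\gamma$ run from $o$ to $v\in S$, with interior outside $S\cup\{o\}$. By (8), the denominator of each transition probability at an interior time of $\gamma$ or $\gamma^*$ equals $d_i(y_i)$. The product of these denominators depends only on the number of interior visits to each pair $\{u,u^*\}$, so it is the same for both paths. The products of the numerators also agree. Therefore
$$\alpha(o)P_o^\alpha(\gamma)=\alpha(v^*)P^\alpha_{v^*}(\gamma^*).$$
For fixed $v$, the paths $\gamma^*$ define disjoint events, and each begins with a move leaving $S$. Summing over $\gamma$ and $v$ gives the bound.

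(iii) Along $\gamma\in\mathcal L_u$, equation (8) gives $d_i(y_i)=\alpha_i(y_i)+\mathbf 1(y_i=u^*)$. Consider the first $i\ge0$ with $y_i=u^*$. There has been no departure from $u^*$ and no arrival at $u$, so $\alpha_i(u^*)=\alpha(u)$. Thus
$$\Phi_\alpha(\gamma)\le\frac{\alpha(u)}{1+\alpha(u)}P_u^\alpha(\gamma),$$
and the paths in $\mathcal L_u$ define disjoint events. ∎

Call a real function $f$ on moves *admissible* if it is balanced and finitely supported, and $\beta(e)=\alpha(e)+f(e)+f(e^*)$ is positive on the support of $\alpha$.

**Lemma 2** *The distribution $\mu$ in Proposition 1 exists, is unique, and gives $w$ the same support as $\alpha$. For every admissible $f$,*
$$\int\prod_ep_w(e)^{f(e)}\,d\mu(w)=\Phi_\alpha(f).\tag{9}$$

On a finite graph, (9) can be read from the density of Bacallado, Sabot and Tarrès (2021); see also Proposition 5.4 of Bacallado (2011). The argument below needs no density.

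*Proof. Step 1: a martingale.* Let $f$ be admissible. Then $\beta$ is a reversible weight of finite mass, and $\beta(u)=\alpha(u)+f(u)+f(u^*)$. Formula (4) gives $\Phi_\alpha(f)\Phi_\beta(N_t)=\Phi_\alpha(N_t+f)$. Set
$$M_t=\Phi_\alpha(N_t+f)/\Phi_\alpha(N_t).$$
By Lemma 1(i), $M_t/\Phi_\alpha(f)$ is the likelihood ratio of $P_o^\beta$ to $P_o^\alpha$ up to time $t$. In particular, $M_t$ is a positive martingale under $P_o^\alpha$. Since $(a)_s/a^s\to1$ as $a\to\infty$ and $|d_t(u)-\alpha_t(u)|\le1$, we can write
$$M_t=R_t\prod_e\{\alpha_t(e)/\alpha_t(e^-)\}^{f(e)}.\tag{10}$$
Here $R_t$ lies between two positive constants, and $R_t\to1$ if all the weights involved diverge.

*Step 2: recurrence.* Every move $e$ lies on a cycle $\sigma$, and $f=-s\sigma$ is admissible for small $s>0$. A positive martingale is almost surely bounded, so (10) yields $\inf_t\alpha_t(e)/\alpha_t(e^-)>0$ almost surely. By the conditional Borel–Cantelli lemma and strong connectivity, if some word is visited infinitely often then every move is made infinitely often.

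Let $F\ni o$ be a finite set of words closed under reversal. By the previous paragraph, almost every trajectory that never returns to $o$ leaves $F$. Lemma 1(ii) bounds the probability of no return by $\sum_{u\notin F}\alpha(u)/\alpha(o)$, which can be made arbitrarily small. At a return time, $\alpha_t$ is again a reversible weight of finite mass. Repeating the argument shows that $o$ is visited infinitely often.

*Step 3: the mixture.* We use the theorem of Diaconis and Freedman (1980). It states that a process on a countable set is a mixture of Markov chains if it returns infinitely often to its initial state and its path probabilities depend only on that state and the transition counts. By Lemma 1(i) and Step 2, the theorem applies. The random transition matrix $p$ is almost surely recurrent and positive on the support of $\alpha$.

Let $w(e)$ be the mean number of moves $e$ in an excursion from $o$ under $p$. Then $w$ is balanced, $w(o)=1$ and $p=p_w$. For an excursion $\gamma$, the concatenations $\gamma\gamma$, $\gamma\gamma^*$ and $\gamma^*\gamma^*$ have the same value of $\Phi_\alpha$. Hence $E[\{p(\gamma)-p(\gamma^*)\}^2]=0$, and so $w(e)=w(e^*)$. Uniqueness holds because $w(e)=\lim_tN_t(e)/N_t(o)$ almost surely in any such representation.

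*Step 4: moments.* The last limit and (10) show that $M_t\to\prod_ep_w(e)^{f(e)}<\infty$ almost surely under $P_o^\alpha$. The same is true under $P_o^\beta$, because Steps 2 and 3 apply to $\beta$. A likelihood ratio that has a finite limit almost surely under the law in its numerator converges in mean under the law in its denominator. Thus $E(\lim_tM_t)=M_0=\Phi_\alpha(f)$. ∎

### S2. Proof of Proposition 1

It remains to show that (3) implies $\|w\|<\infty$. Given $w$ and $u\ne o$, let $\theta(u)$ be the probability that an excursion from $o$ visits $u$. Let $g(u)$ be the probability that the walk from $u$ returns to $u$ before hitting $o$. Then
$$w(u)=\frac{\theta(u)}{1-g(u)}.\tag{11}$$
Lemma 1(ii) with $S=\{u,u^*\}$ gives $E\theta(u)\le2\alpha(u)/\alpha(o)$. Hence $\sum_u\theta(u)<\infty$ almost surely. We shall bound $1-g(u)$ from below outside a finite set.

By (9), $Ep_w(\sigma)=\Phi_\alpha(\sigma)$ for every cycle $\sigma$. For a chiral cycle this equals $p_\alpha(\sigma)$, by (4). Any other cycle that avoids $o$ belongs to some $\mathcal L_u$, after a choice of starting point. Lemma 1(iii) therefore gives
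$$E\sum_{\sigma\not\ni o}p_w(\sigma)\le\sum_{\sigma\text{ chiral}}p_\alpha(\sigma)+\|\alpha\|<\infty .$$

Fix $w$ for which the sum on the left is finite. Choose a finite set $F\ni o$ such that $p_w(\sigma)$ sums to at most $1/2$ over the cycles avoiding $F$. Enlarge $F$ so that each of its words is joined to $o$ by a path inside $F$, and let $\xi>0$ be the least probability of these paths.

Start the walk at $u\notin F$. By recurrence it reaches $F$. Suppose that it repeats a word beforehand, and that $\sigma$ is the first cycle it closes. Then it went once round $\sigma$ immediately after first hitting $\sigma$, an event of probability at most $p_w(\sigma)$. Consequently, with probability at least $1/2$ the walk reaches $F$ without any repetition. Thus $1-g(u)\ge\xi/2$ for all $u\notin F$, and (11) gives $\|w\|<\infty$. ∎

### S3. Proof of Proposition 2(a)

We verify (3). A closed path with $j$ appending moves has $2j$ moves in all.

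**Lemma 3** *A closed path with $1\le j<\ell$ appending moves contains a palindrome.*

*Proof.* Traverse the path repeatedly. The appended letters form a $j$-periodic sequence, which we extend to $(z_i)_{i\in\mathbb Z}$. We claim that $z_i=z_{m-i}$ for some $m$ and all $i$. This is clear if $j\le2$. If the alphabet is binary and $j\le5$, one letter occupies at most two residues modulo $j$. The claim follows because a set $\{s,t\}$ is preserved by $i\mapsto s+t-i$.

By periodicity, $m$ can be taken arbitrarily large. At all late times the memory is a window $z_l\cdots z_r$, and each move increases $l+r$ by one. When $l+r=m$, the window is a palindrome. ∎

Under $p_\alpha$ the length of memory is a birth and death chain, which increases from $k\ge1$ with probability $\rho_k/(1+\rho_k)$. Let $\lambda$ be a closed path of this chain from $k$, with $j$ upward steps and probability $\pi(\lambda)$. We claim that
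$$\sum_{\gamma\text{ closed, with lengths }\lambda}p_\alpha(\gamma)\le\delta^{-m}\pi(\lambda),\qquad m=\min(j,k).\tag{12}$$
Given the lengths, the letters are drawn successively with conditional probabilities at most $\nu(x)/\delta$. For the path to return to its initial word $u$, its last $m$ appended letters must be the last $m$ letters $x_1,\dots,x_m$ of $u$. This has conditional probability at most $\delta^{-m}\prod_i\nu(x_i)$. These letters determine $u$, since $u$ must have period $j$ when $j<k$. Summing over them proves (12).

Choose $K$ such that $\rho_k\le\delta/8$ for $k\ge K$. Chiral cycles avoid $\varnothing$. By (12), those that visit a given length $k<K$ contribute at most $\delta^{-k}$ times the mean number of returns of the length chain to $k$ before it hits 0. This is finite.

Now consider closed paths $\lambda$ that stay at lengths at least $K$ and have $j$ upward steps, from lengths $k_1,\dots,k_j$. We have
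$$\pi(\lambda)\le\prod_{i=1}^j\rho_{k_i}\le\frac1j\sum_{i=1}^j\rho_{k_i}^{\,j}.$$
There are at most $4^j$ patterns of upward and downward steps. For each pattern, summing over the initial length gives at most $\sum_{k\ge K}\rho_k^j$. By Lemma 3 and (12), the remaining chiral cycles contribute at most
$$\sum_{j\ge\ell}\sum_{k\ge K}(4\rho_k/\delta)^j\le2(4/\delta)^\ell\sum_{k\ge K}\rho_k^\ell<\infty .$$
Proposition 1 completes the proof. ∎

### S4. Proof of Proposition 2(b)

Label letters of $\mathcal X$ as $0,1,\dots$. Let $\zeta=012$ if $\ell=3$, and $\zeta=001011$ if $\ell=6$. In both cases the $\ell$ rotations of $\zeta$ are distinct, and none equals $\zeta^*$. Let $\mathcal S$ be the set of words of length at least $\ell$ that occur in $\zeta\zeta\zeta\cdots$. Then $\mathcal S$ has $\ell$ words of each such length, and the reversal of a word in $\mathcal S$ is never in $\mathcal S$. From each word of $\mathcal S$, exactly one appending move stays in $\mathcal S$.

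Let $u_k$ be the prefix of length $k$ of $\zeta\zeta\zeta\cdots$, and put $a_k=c_kH(u_k)$. Fix $D>0$, and call $k$ *regular* if $\sum_{j=\ell}^k1/a_j\le D/a_k$. For use in S6, the next lemma also covers weights (6) that have been set to zero on all moves involving a word of length $n$ or more. In that case $a_k$ and $\rho_k$ refer to the sequence before truncation, which need not be summable.

**Lemma 4** *Suppose that $a_k\to0$ and $\sup_k\rho_k<\infty$. For each $\varepsilon\in(0,1)$ there are $\eta>0$ and $k_0$, independent of $n$, with the following property. Let $I$ be a finite set of regular integers $k\ge k_0$ of the same parity, with $\max I\le n-3$ in the truncated case. Then*
$$\mu\big\{w(u_k)\ge e^{1/a_k}w(u_\ell)\text{ for some }k\in I\big\}\ge(1-\varepsilon)\Big\{1-\exp\Big(-\eta\sum_{k\in I}\rho_k^\ell\Big)\Big\}.$$

*Proof. Step 1: reduction to closed paths.* Let $\sigma_k$ be the cycle in $\mathcal S$ that alternates between lengths $k$ and $k+1$. It has $2\ell$ moves. For $k\ge\ell+2$, define a closed path $\tau_k$ as follows. It starts at $u_\ell$, appends until it reaches $u_k$, forgets until the length is $\ell$, and follows $\sigma_\ell$ back to $u_\ell$ if it is not already there.

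Inserting $i$ turns of $\sigma_k$ into $\tau_k$ gives an excursion from $u_\ell$ with $i+1$ visits to $u_k$. By recurrence, $w(u_k)/w(u_\ell)$ is the mean number of such visits in an excursion. Hence
$$\frac{w(u_k)}{w(u_\ell)}\ge\sum_{i\ge0}(i+1)p_w(\tau_k)p_w(\sigma_k)^i=\frac{p_w(\tau_k)}{\{1-p_w(\sigma_k)\}^2}.\tag{13}$$

*Step 2: a Dirichlet representation.* Attach independent Dirichlet vectors to the words of $\mathcal S$. Their three components correspond to the appending move within $\mathcal S$, the forgetting move, and all other moves together. Their parameters are the corresponding $\alpha$-weights, and components with parameter zero are omitted. Write $\omega(e)$ for the component of a move, and $\omega(\gamma)$ for the product along a path.

Let $f$ be a finite sum of closed paths in $\mathcal S$. Since $\mathcal S$ is disjoint from its reversal, (4) reduces to
$$\Phi_\alpha(f)=\frac{\prod_e(\alpha(e))_{f(e)}}{\prod_u(\alpha(u))_{f(u)}}=E\prod_e\omega(e)^{f(e)}.$$
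The joint law of bounded variables is determined by their moments. By (9), the family $(p_w(\sigma_k),p_w(\tau_k))_{k\in I}$ thus has the same law as $(\omega(\sigma_k),\omega(\tau_k))_{k\in I}$. It suffices to estimate the right side of (13) with $\omega$ in place of $p_w$.

Below, $C$ denotes constants that do not depend on $k$, $n$ or $\varepsilon$. Put $\delta_0=\delta\min_i\nu(\zeta_i)$. By (5) and reversibility, adding a letter of $\zeta$ at either end of a word multiplies $H$ by a factor in $[\delta_0,1]$. It follows that moves in $\mathcal S$ between lengths $j-1$ and $j$ have weight at least $a_j/C$. Also, words of $\mathcal S$ of length $j$ or $j+1$ have weight at most $Ca_j$.

*Step 3: the cost of reaching $u_k$.* Let $e_k$ be the forgetting move from $u_k$, and write $\omega(\tau_k)=\omega(e_k)e^{-L_k}$. The variable $L_k$ depends only on the vectors at words shorter than $k$. The formula for the mean logarithm of a beta variable gives
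$$E\{-\log\omega(e)\}=\sum_{i\ge0}\Big\{\frac1{i+\alpha(e)}-\frac1{i+\alpha(e^-)}\Big\}\le\frac1{\alpha(e)}+2\alpha(e^-)\le\frac C{\alpha(e)}.$$
The path $\tau_k$ has at most $2\ell+2$ moves between any two consecutive lengths. So $EL_k\le C/a_k$ for regular $k$. By Markov's inequality we can fix $A\ge2$ such that, with $T_k=A/a_k$,
$$\mathrm{pr}(L_k\le T_k)\ge1-\varepsilon\quad\text{for all regular }k.\tag{14}$$

*Step 4: a trap at $u_k$.* Let $G_k$ be the event that $1-\omega(e)\le e^{-4T_k}$ for every move $e$ of $\sigma_k$, and that $\omega(e_k)\ge e^{-6T_k}$. For large $k$, on $G_k\cap\{L_k\le T_k\}$,
$$\frac{\omega(\tau_k)}{\{1-\omega(\sigma_k)\}^2}\ge\frac{e^{-7T_k}}{(2\ell e^{-4T_k})^2}\ge e^{1/a_k}.\tag{15}$$

We bound the probability of $G_k$. For a move $e$ of $\sigma_k$, put $a=\alpha(e)$ and $r=\alpha(e^-)-a$. For large $k$ we have $a\le1$, and the density of $1-\omega(e)$ satisfies
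$$\frac{ar}{a+r}\,\frac{\Gamma(1+a+r)}{\Gamma(1+a)\Gamma(1+r)}\,y^{r-1}(1-y)^{a-1}\ \ge\ p_\alpha(e)\,ry^{r-1},$$
by log-convexity of $\Gamma$. Since $rT_k\le CA$,
$$\mathrm{pr}\{1-\omega(e)\le e^{-4T_k}\}\ge p_\alpha(e)e^{-4CA}.$$
For the move $e$ of $\sigma_k$ that leaves $u_k$, we also have $r\ge\alpha(e_k)=a_k$. Hence
$$\mathrm{pr}\{e^{-5T_k}\le1-\omega(e)\le e^{-4T_k}\}\ge p_\alpha(e)e^{-4CA}(1-e^{-A}).$$
For this move, the ratio $\omega(e_k)/\{1-\omega(e)\}$ lies in $[0,1]$, is independent of $\omega(e)$, and has mean $a_k/r\ge1/C$. It is therefore at least $1/(2C)$ with probability at least $1/(2C)$. For large $k$, $1/(2C)\ge e^{-T_k}$.

Finally,
$$p_\alpha(\sigma_k)\ge\Big\{\frac{\delta_0\rho_k}{(1+\rho_k)(1+\rho_{k+1})}\Big\}^{\ell}.$$
Multiplying over the $2\ell$ independent vectors gives $\mathrm{pr}(G_k)\ge\eta\rho_k^\ell$, for some $\eta>0$ and all large $k$.

*Step 5: conclusion.* The event $G_k$ depends only on the vectors at lengths $k$ and $k+1$. The events $G_k$, $k\in I$, are thus independent, and at least one occurs with probability at least $1-\exp(-\eta\sum_I\rho_k^\ell)$. The event that $k$ is the largest index in $I$ for which $G_k$ occurs involves only lengths at least $k$, so it is independent of $L_k$. Sum over this index and apply (13)–(15). ∎

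To prove (b), let $\kappa=(1-\delta_0)^{1/2}\in(0,1)$. The word $\zeta$ contains at least two different letters, so (5) gives $H(u_{k+1})\le\kappa^2H(u_k)$. Call $k$ a *record* if $c_k\kappa^k\le c_j\kappa^j$ for all $1\le j\le k$. For a record, $a_k/a_j\le\kappa^{k-j}$ for $j\le k$. Records are therefore regular with $D=1/(1-\kappa)$.

There are infinitely many records, because $c_k\kappa^k\to0$. If all large integers are records, the sum of $\rho_k^\ell$ over records diverges by assumption. Otherwise, infinitely many records $k$ are followed by a non-record. Each of these has $\rho_k>1/\kappa$, so the sum again diverges. In either case it diverges over the records of one parity.

By Lemma 4, for every $K$ the probability that $w(u_k)\ge w(u_\ell)$ for some $k\ge K$ is at least $1-\varepsilon$. Since $\varepsilon$ and $K$ are arbitrary, almost surely $w(u_k)\ge w(u_\ell)>0$ for infinitely many $k$. Hence $\|w\|=\infty$. ∎

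### S5. Proof of Proposition 2(c)

Set $c_{2i}=2^{-i}$. The odd terms will be chosen in $(0,2^{-i}]$, so that the sequence is summable. The words of lengths $2i-1$ and $2i$ form a finite, strongly connected set $W_i$. Fix a palindrome $v_i\in W_i$ and a closed path $\gamma_i$ in $W_i$ that visits all its words. Invariance of $w$ gives $w(v)\le w(v_i)/p_w(\gamma_i)$ for $v\in W_i$.

The weights of the moves within $W_i$ do not involve the odd terms. By (9), for a small $s_i>0$ the moment $E\{p_w(\gamma_i)^{-s_i}\}$ is bounded uniformly in those terms, because the arguments of the gamma functions stay in a compact subset of $(0,\infty)$. There is thus a constant $K_i\ge1$, independent of the odd terms, such that
$$\mu\Big\{\sum_{v\in W_i}w(v)>K_iw(v_i)\Big\}\le2^{-i}.\tag{16}$$

Take $c_{2i-1}=4^{-i}/K_i$. Then $\rho_{2i-1}\to\infty$, so $\sum_k\rho_k^\ell=\infty$. Lemma 1(ii), applied to the words of length at least $2i-1$, gives $E\theta(v_i)\le c_{2i-1}/c_1$. Hence $\sum_iK_i\theta(v_i)<\infty$ almost surely. Since $v_i$ is a palindrome, Lemma 1(iii) and (9) give $Eg(v_i)\le\alpha(v_i)$, which is summable. Hence $g(v_i)\to0$ almost surely. Now (11), (16) and the Borel–Cantelli lemma imply $\|w\|<\infty$. ∎

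### S6. Proof of Proposition 3

Put $q=|\mathcal X|$ and $B=qb>1$. Then $a_k=cB^{-k}$ and $\rho_k=1/b$, and every $k$ is regular with $D=B/(B-1)$. Apply Lemma 4 to the even integers in $[n-\log n,\,n-3]$. With probability tending to one,
$$\|w\|\ge w(u_\ell)\exp(B^{\,n-\log n}/c).\tag{17}$$

For a word $v$, let $\gamma_v$ be the closed path from $\varnothing$ that appends the letters of $v$ and then forgets them all. Invariance and $w(\varnothing)=1$ give
$$p_w(\gamma_v)\le w(v)\le1/p_w(\gamma_v).$$
By (9), the law of the positive variable $p_w(\gamma_{u_\ell})$ is the same for all $n\ge\ell+2$. Thus $1/w(u_\ell)$ is bounded in probability.

Let $1\le|v|\le j\le n-2$ and $s=cB^{-j}/8$. The expression $\Phi_\alpha(-s\gamma_v)$ has at most $4j$ non-trivial factors. Up to bounded powers of 2, each is $(a)_{-t}$ or its reciprocal, where $0\le t\le2s\le a/2$ and $a$ is bounded above by a constant. Such factors are uniformly bounded. Hence $E\{w(v)^s\}\le C^j$ for some $C\ge1$.

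There are at most $2q^j$ words of length at most $j$. By Markov's inequality, with probability at least $1-2^{1-j}$ they all satisfy $w(v)^s\le(2qC)^j$. In that case
$$\sum_{|v|\le j}w(v)\le\exp(C'jB^j)$$
for a constant $C'$. Take $j=\lfloor n-K\log n\rfloor$ with $K>1+1/\log B$. Then $jB^j=o(B^{\,n-\log n})$, and comparison with (17) proves the claim. ∎

### S7. Proof of Proposition 4

Let $P_r$ be the stationary Markov law of order $r$ that agrees with $P$ on words of length $r+1$. It is reversible, and
$$\sum_zP(z)\log\frac{P(z)}{P_r(z)}=\sum_{i=r+1}^m(h_r-h_{i-1})\le m(h_r-h).$$
Put $\Lambda=\log m+r+\max_{1\le k\le r+1}|\log c_k|$. It suffices to show that $\log\{P_r(z)/Q(z)\}\le Cq^r\Lambda$ whenever $P(z)>0$.

For $|v|=r+1$, let $J(v)$ be the total number of occurrences of $v$ in $z$ and in $z^*$. For $|u|=r$, let $J(u)=\sum_xJ(ux)$. Write $\phi(y)=y\log y-y$, with $\phi(0)=0$. Using $P_r(z)=P_r(z^*)$ and maximizing the multinomial likelihood, we get
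$$2\log P_r(z)\le\sum_{u,x}J(ux)\log\frac{J(ux)}{J(u)}=\sum_{|v|=r+1}\phi(J(v))-\sum_{|u|=r}\phi(J(u)).\tag{18}$$

Consider the path that appends $z_1,\dots,z_r$ and then alternates between appending the next letter of $z$ and forgetting, $m-r$ times each. Let $N$ count its moves, so that $Q(z)\ge\Phi_\alpha(N)$. The arguments $a$ in $\Phi_\alpha(N)$ are bounded above, and $|\log a|=O(\Lambda)$ by (5). For integers $0\le i\le4m$, Stirling's formula gives
$$\log(a)_i=\phi(i)+O(\Lambda),\qquad\log\{2^i(a)_i\}=\tfrac12\phi(2i)+O(\Lambda).$$
There are $O(q^r)$ non-trivial factors. Therefore
$$2\log\Phi_\alpha(N)=\sum_e\phi\{N(e)+N(e^*)\}-\sum_u\phi\{N(u)+N(u^*)\}+O(q^r\Lambda).$$

For a word $v$ of length $r+1$, the argument of $\phi$ equals $J(v)$ for $v$ itself, for the appending move into $v$, and for the forgetting move out of $v$. For a word $u$ of length $r$, it differs from $J(u)$ by at most 1. All remaining arguments are at most 2. Hence $2\log\Phi_\alpha(N)$ equals the right side of (18) up to $O(q^r\Lambda)$. ∎

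## References

Angel, O., Crawford, N., and Kozma, G. (2014). Localization for linearly edge reinforced random walks. *Duke Math. J.,* **163**, 889–921.

Bacallado, S. (2011). Bayesian analysis of variable-order, reversible Markov chains. *Ann. Stat.,* **39**, 838–864.

Bacallado, S., Favaro, S., and Trippa, L. (2013). Bayesian nonparametric analysis of reversible Markov chains. *Ann. Stat.,* **41**, 870–896.

Bacallado, S., Pande, V., Favaro, S., and Trippa, L. (2016). Bayesian regularization of the length of memory in reversible sequences. *J. R. Stat. Soc. B,* **78**, 933–946.

Bacallado, S., Sabot, C., and Tarrès, P. (2021). The \*-edge-reinforced random walk. *arXiv:2102.08984.*

Cénac, P., Chauvin, B., Noûs, C., Paccaut, F., and Pouyanne, N. (2020). Variable length memory chains: characterization of stationary probability measures. *arXiv:2004.07893.*

Diaconis, P. and Freedman, D. (1980). de Finetti's theorem for Markov chains. *Ann. Prob.,* **8**, 115–130.

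Diaconis, P. and Rolles, S. (2006). Bayesian analysis for reversible Markov chains. *Ann. Stat.,* **34**, 1270–1292.

Krichevsky, R. and Trofimov, V. (1981). The performance of universal encoding. *IEEE T. Inform. Theory,* **27**, 199–207.

Merkl, F. and Rolles, S. (2007). A random environment for linearly edge-reinforced random walks on infinite graphs. *Probab. Theory Relat. Fields,* **138**, 157–176.

Ryabko, B. (1984). Twice-universal coding. *Probl. Inf. Transm.,* **20**, 173–177.

Sabot, C. (2011). Random walks in random Dirichlet environment are transient in dimension $d\ge3$. *Probab. Theory Relat. Fields,* **151**, 297–317.

Sabot, C. and Tarrès, P. (2015). Edge-reinforced random walk, vertex-reinforced jump process and the supersymmetric hyperbolic sigma model. *J. Eur. Math. Soc.,* **17**, 2353–2378.

Sabot, C. and Tarrès, P. (2021). The \*-vertex-reinforced jump process. *arXiv:2102.08988.*

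Sabot, C. and Tournier, L. (2011). Reversed Dirichlet environment and directional transience of random walks in Dirichlet environment. *Ann. Inst. H. Poincaré Probab. Stat.,* **47**, 1–8.

Tournier, L. (2009). Integrability of exit times and ballisticity for random walks in Dirichlet environment. *Electron. J. Probab.,* **14**, 431–451.

Wood, F., Archambeau, C., Gasthaus, J., James, L. F., and Teh, Y. W. (2009). A stochastic memoizer for sequence data. In *Proceedings of the 26th International Conference on Machine Learning,* pp. 1129–1136.
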